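\documentclass[onecolumn,amsmath,amssymb]{revtex4}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Pb}{\mathbb{P}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\vol}{\operatorname{vol}}

\begin{document}

\title{From Dyson to Littlewood--Offord: Counting the stable states of ferromagnetic networks}
\author{Claude}
\date{Autonomous unpublished manuscript}


\begin{abstract}
We ask how many configurations can be strictly stable, under noiseless single-spin dynamics, in a network of $N$ Ising spins with nonnegative couplings and no self-couplings. Dyson's hierarchical ferromagnet, built from weakly tied communities, has between $2^{N/4}$ and $2^{N/2}$ of them. We prove that the maximum over all ferromagnets is $2^N/N^4$, up to a power of $\log N$. The lower bound comes from spins on a planar grid whose couplings grow as the squared distance. On a square of even side, the random walk on this network has second eigenvalue $O(N^{-2})$, so there are no communities at all. The upper bound also covers asymmetric couplings and external fields. It rests on a Littlewood--Offord inequality for vectors in convex position. If every spin must instead be stable by a fixed fraction $\kappa$ of its total coupling, the best storage rate is $1-\kappa^{1+o(1)}$ bits per spin as $\kappa\to0$.
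\end{abstract}

\maketitle

A network whose links are all excitatory looks like a poor memory, since the mean-field ferromagnet has only two stable states. Geometry and disorder can raise this number to an exponential in the size \cite{NS,LD}. Agliari \emph{et al.} \cite{source} showed that Dyson's hierarchical ferromagnet \cite{dyson} supports mixed states, in which different communities point in opposite directions, and they built parallel retrieval on these states. They traced the effect to the weak ties between communities, which push the second eigenvalue of the random walk on the network towards one. This raises a question: is splitting into communities the best way for a ferromagnet to hold many states, and how many can it hold?

For symmetric couplings of arbitrary sign the answer is known. Spink \cite{spink}, proving a conjecture of Holzman, showed that the maximum is $\binom{N}{\lfloor N/2\rfloor}$, which is of order $2^N/\sqrt N$ and is attained by an antiferromagnet. To our knowledge this was also, up to a factor $1-o(1)$, the best upper bound for ferromagnets. The bounds for monotone Boolean networks in terms of cycles \cite{ARS} are of order $2^N$ on the complete graph. On the other side, independent pairs of spins give $2^{N/2}$ states, and we know of no earlier ferromagnet that does better.

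This letter shows that forbidding inhibition costs only a polynomial factor, and finds its exponent. First we count the states of the hierarchical model. Then we build a network that has far more of them and no modular structure. Most of the work goes into proving that this network is optimal up to logarithms. Finally we determine the price of a fixed safety margin.

A network is specified by couplings $J_{ij}$, with $J_{ii}=0$, and external fields $\theta_i$. As in the signal-to-noise analysis of \cite{source}, a configuration $\sigma\in\{\pm1\}^N$ is \emph{stable} if
\begin{equation}\label{stable}
\sigma_i h_i(\sigma)>0\quad\text{for all } i,\qquad h_i(\sigma)=\sum_j J_{ij}\sigma_j+\theta_i .
\end{equation}
For symmetric $J$ these are the strict local minima of the energy under single spin flips. We call the network \emph{excitatory} if all $J_{ij}\ge0$, and a \emph{ferromagnet} if in addition $J$ is symmetric and $\theta=0$. Let $\mathcal N$ be the number of stable states. Our main result is the following.

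\emph{There are absolute constants $c,c'>0$ such that, for all large $N$,}
\begin{align}
\mathcal N&\ge c\,\frac{2^N}{N^4} &&\text{\emph{for some ferromagnet on $N$ spins},}\label{lower}\\
\mathcal N&\le (\log N)^{c'}\,\frac{2^N}{N^4} &&\text{\emph{for every excitatory network on $N$ spins}.}\label{upper}
\end{align}

In the Dyson model there are $N=2^k\ge4$ spins. Two spins that first share a block at level $d$ have coupling $J(d)=\sum_{l=d}^k4^{-\rho l}$, where $\rho\in(1/2,1)$. Spins $i,j$ at distance one feel the same field from all the others. If they are opposite, then $\sigma_ih_i+\sigma_jh_j=-2J(1)<0$, so they agree in every stable state. Conversely, set each block of four spins to $\pm(1,1,-1,-1)$. All larger blocks then have zero magnetization, and $\sigma_ih_i=J(1)-2J(2)>0$ because $J(2)<4^{-\rho}J(1)$. Hence
\begin{equation}
2^{N/4}\le\mathcal N_{\rm Dyson}\le 2^{N/2}.
\end{equation}
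The upper bound holds for any nonnegative couplings that depend only on the hierarchical distance.

To do better we let the couplings grow with distance. Place the spins on $\{1,\dots,L\}^2$, with $L$ even and $N=L^2$, and set
\begin{equation}\label{planar}
J_{xy}=|x-y|^2-\tfrac12>0\qquad(x\ne y).
\end{equation}
Define
\[
v(x)=\Big(1,\;x_1,\;x_2,\;\tbinom{x_1}{2}+\tbinom{x_2}{2}\Big)\in\Z^4,\qquad S(\sigma)=\sum_x\sigma_xv(x).
\]
For fixed $y$, the function $x\mapsto|x-y|^2-\frac12$ is a linear combination of the coordinates of $v(x)$. If $S=0$, its sum against $\sigma$ over all $x$ vanishes. Removing the term $x=y$ leaves $h_y=\sigma_y/2$. So every solution of the four equations $S=0$ is stable.

We count these solutions by Fourier inversion, with $\sigma$ uniform on the cube. Put $\varphi(t)=\prod_x\cos(t\cdot v(x))$. All coordinates of $\sum_xv(x)$ are even, so $\varphi$ has period $\pi$ in each variable, and $\Pb(S=0)=\pi^{-4}\int_{[-\pi/2,\pi/2]^4}\varphi(t)\,dt$.

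Call $x$ bad if $t\cdot v(x)$ is at distance at least $1/10$ from $\pi\Z$. If there are at least $L$ bad sites, then $|\varphi(t)|\le e^{-L/200}$. Otherwise some row and some column contain no bad site. Since $t\cdot v(x)$ is a function of $x_1$ plus a function of $x_2$, it then lies within $3/10$ of a multiple $\pi\nu(x)$ of $\pi$ at every site. The function $t\cdot v(x)$ has zero mixed differences, and all its second differences along the two axes are equal. Each of these linear relations has integer coefficients of total modulus at most $8$. As $8\cdot3/10<\pi$, the integers $\nu(x)$ obey the same relations, and so $\nu(x)=u\cdot v(x)$ for some $u\in\Z^4$. Therefore $\varphi(t)=\varphi(t-\pi u)>0$.

Thus $\varphi\ge-e^{-L/200}$ everywhere. On the box with half-sides $\frac14(L^{-1},L^{-2},L^{-2},L^{-3})$ we have $\sum_x(t\cdot v(x))^2\le1$, hence $\varphi\ge1/2$. This box has volume of order $L^{-8}=N^{-4}$, which proves (\ref{lower}) when $N$ is an even square.

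For general $N$, use (\ref{planar}) on any $N-4$ sites of a square of side $L=\lceil\sqrt N\rceil$. By Chebyshev's inequality, half of the configurations have $S$ in a box containing $O(N^2L^4)=O(N^4)$ lattice points. So a single value of $S$ is shared by at least $c\,2^N/N^4$ configurations. For all of them $h_y=\sigma_y/2+q_y$, with the same numbers $q_y$. Add two pairs of spins, each bound by a very large coupling, and set one pair to $+1$ and the other to $-1$. Couple $y$ with strength $|q_y|$ to one spin of the pair whose sign is opposite to that of $q_y$. This cancels $q_y$ and completes the proof of (\ref{lower}).

The graph-theoretical picture of (\ref{planar}) is the opposite of the hierarchical one. Let $w_i=\sum_jJ_{ij}$, and let $\lambda_1$ be the second largest eigenvalue of the transition matrix $T_{ij}=J_{ij}/w_i$. On the full square all $w_x$ are of order $N^2$. Whenever $\sum_xz_x=0$,
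\[
z\cdot Jz=\tfrac12|z|^2-2\Big|\sum_xz_x\,x\Big|^2\le\tfrac12|z|^2 .
\]
The min-max principle gives $\lambda_1\le1/(2\min_xw_x)=O(N^{-2})$. A polynomial fraction of all configurations is therefore stable in a network without any bottleneck.

We turn to the upper bound. We shall show that every network with this many stable states hides a structure like the vectors $v(x)$, and then apply the following small-ball inequality.

\emph{Fix $A>0$ and let $n$ be large. Let $v_1,\dots,v_n$ and $f_1,\dots,f_n$ be vectors in a Euclidean space of any finite dimension, with}
\begin{equation}\label{convex}
|f_i|\le(\log n)^A,\qquad f_i\cdot v_i\ge0.9,\qquad f_i\cdot v_j\le0.1\quad(j\ne i).
\end{equation}
\emph{Then, for independent uniform signs $\varepsilon_j$ and every $y$,}
\begin{equation}\label{LO}
\Pb\Big(\Big|\sum_j\varepsilon_jv_j-y\Big|\le1\Big)\le n^{-4}(\log n)^{O_A(1)}.
\end{equation}

First we derive (\ref{upper}) from (\ref{LO}), in four steps. We write $X\lesssim Y$ for $X\le Y(\log N)^{O(1)}$. Let $p=\mathcal N/2^N$. We may assume $p\ge N^{-4}$.

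(i) \emph{Removing outliers.} There is a set $\mathcal G$ of at least $\mathcal N/2$ stable states such that, with $\E$ denoting the average over $\mathcal G$,
\begin{equation}\label{regular}
\max_{\mathcal G}|g|\le N^6\,\E|g|\qquad\text{for every affine function } g.
\end{equation}
The argument is in the spirit of \cite{DV}. Identify $\sigma$ with $(\sigma,1)\in\Z^{N+1}$ and start from all stable states. Track the rank of the current set, and the largest volume of a parallelepiped spanned by a basis chosen from it. This volume lies between $1$ and $(N+1)^{(N+1)/2}$.

If some $g$ violates (\ref{regular}), delete the states with $|g|>N^{-2}\max|g|$. They form a fraction at most $N^{-4}$. Suppose the rank does not drop, and expand a maximizer of $|g|$ in a best basis of the remaining states. The moduli of the coefficients sum to at least $N^2$, so one of them is at least $2$. Exchanging that basis vector for the maximizer at least doubles the volume. Thus each deletion lowers the rank or at least halves the best volume. The process stops within $N^3$ rounds, and more than half of the states survive.

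(ii) \emph{Correlations.} Let $P$ be a multilinear polynomial of degree at most two, whose coefficient vector has Euclidean norm $|P|$. Let $\E_0$ be the average over the whole cube. Bonami's inequality \cite{OD} states that $(\E_0|P|^b)^{1/b}\le(b-1)|P|$ for $b\ge2$. If $0\le\psi\le N^6$ and $\E\psi=1$, then for $a\in\{1,4\}$ and $b=\lceil\log N\rceil$,
\begin{equation}\label{moments}
\E[\psi|P|^a]\le\big(\E[\psi|P|^{ab}]\big)^{1/b}\le\big(N^{11}\E_0|P|^{ab}\big)^{1/b}\lesssim|P|^a .
\end{equation}
Put $C_{ij}=\E\sigma_i\sigma_j$. Apply (\ref{moments}) with $a=1$, first to $P=\sum_{i<j}C_{ij}\sigma_i\sigma_j$ and $\psi=1$, then to $P=\sum_i\E[\sigma_ig]\sigma_i$ and $\psi=|g|$. This gives
\begin{equation}\label{levels}
\sum_{i\ne j}C_{ij}^2\lesssim1,\qquad \sum_i(\E[\sigma_ig])^2\lesssim1\quad\text{for every affine $g$ with }\E|g|=1 .
\end{equation}
Let $W$ be spanned by the eigenvectors of $C$ with eigenvalue at least $1/2$. Since $C_{ii}=1$, the first bound shows that $W$ has codimension $\lesssim1$. For $R\in W$, H\"older's inequality gives
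\[
\tfrac12|R|^2\le\E(R\cdot\sigma)^2\le(\E|R\cdot\sigma|)^{2/3}\big(\E(R\cdot\sigma)^4\big)^{1/3}.
\]
By (\ref{moments}) with $a=4$,
\begin{equation}\label{thick}
|R|\lesssim\E|R\cdot\sigma|\qquad(R\in W).
\end{equation}

(iii) \emph{Splitting the fields.} Give the affine functions the seminorm $\E|g|$, and let $\mathcal K$ be its kernel. Regard $W$ as a space of linear functions. By (\ref{thick}), $\mathcal K\cap W=\{0\}$, so $\dim\mathcal K\lesssim1$. The quotient by $W+\mathcal K$ is a normed space of dimension $m\lesssim1$. Choose an Auerbach basis of it, that is, a basis of unit vectors whose dual functionals have norm one. Lift this basis to functions $g_1,\dots,g_m$ with $\E|g_a|=1$.

Multiplying $h_i$ by a positive number does not affect (\ref{stable}) or the signs of the couplings, so we may assume $\E|h_i|=1$. Then
\begin{equation}\label{split}
h_i=R_i\cdot\sigma+u_i,\qquad u_i=\sum_{a=1}^{m'}b_{ia}g_a,\qquad R_i\in W,\quad|b_{ia}|\le1 .
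\end{equation}
Here $g_{m+1},\dots,g_{m'}$ is a basis of $\mathcal K$, scaled up until its coefficients are also at most one, and $m'\lesssim1$. Since $\E|R_i\cdot\sigma|\le1+m$, (\ref{thick}) gives $|R_i|\lesssim1$.

(iv) \emph{Stability and the sign of the couplings.} On $\mathcal G$ we have $\sigma_ih_i=|h_i|$. Averaging,
\[
1=R_{ii}+\sum_{j\ne i}C_{ij}R_{ij}+\sum_{a\le m}b_{ia}\E[\sigma_ig_a].
\]
By (\ref{levels}), for at least $N/2$ indices $i$ both sums are $\lesssim N^{-1/2}$ in modulus. For these indices $R_{ii}\ge0.9$. The coefficient of $\sigma_j$ in $u_i$ is $u_{ij}=J_{ij}-R_{ij}$. Hence $-u_{ii}=R_{ii}$ because there are no self-couplings, and $-u_{ij}\le R_{ij}$ because $J_{ij}\ge0$.

Each $i$ has $\lesssim1$ indices $j$ with $R_{ij}>0.1$. A digraph with out-degrees at most $D$ has an independent set containing a fraction $1/(2D+1)$ of its vertices. So there is a set $U$ of $n\gtrsim N$ indices on which $-u_{ii}\ge0.9$, and $-u_{ij}\le0.1$ for $j\ne i$.

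Now write $(g_a(\sigma))_{a\le m'}/(2m+1)=\sum_j\sigma_jv_j+\text{const}$, and set $f_i=-(2m+1)(b_{ia})_{a\le m'}$. Then $f_i\cdot v_j=-u_{ij}$ and $|f_i|\lesssim1$, so (\ref{convex}) holds on $U$ with an absolute $A$. The vector $(g_a(\sigma))_a/(2m+1)$ has mean length less than $1/2$ over $\mathcal G$. It therefore has length at most one on half of $\mathcal G$, which is a fraction at least $p/4$ of the cube. For some choice of the spins outside $U$, the same is true of a fraction at least $p/4$ of the configurations on $U$. Then (\ref{LO}) gives $p\lesssim N^{-4}$, which is (\ref{upper}).

We now prove (\ref{LO}). From here on $\lesssim$ hides powers of $\log n$ whose exponents depend only on $A$. Let $q$ be the probability in (\ref{LO}), and assume $q\ge n^{-4}$. The plan is to move the $v_j$ into a lattice of bounded rank $r$ while keeping them in convex position. The spread of the random sum then costs $n^{r/2}$, and convex position costs $n^{r/(r-2)}$. Steps (v) and (vii) follow the method of Hal\'asz \cite{halasz} and of Nguyen and Vu \cite{NV}. Andrews' theorem on lattice polytopes \cite{andrews} was used in Littlewood--Offord theory in \cite{GK}, where the target set, rather than the set of steps, is in convex position.

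(v) \emph{Long sums occupy few balls.} Let $t$ be a standard Gaussian vector. Since $e^{-|x|^2/2}=\E_t\cos(t\cdot x)$,
\[
e^{-1/2}q\le\E_t\prod_j|\cos(t\cdot v_j)|\le\E_t\exp\Big(-\tfrac12\sum_j\sin^2(t\cdot v_j)\Big).
\]
So the event $\Omega=\{\sum_j\sin^2(t\cdot v_j)\le12\log n\}$ has probability at least $q/2$. At least $n/2$ indices satisfy $\E_t[\sin^2(t\cdot v_j)\mid\Omega]\le24\log n/n$, and we discard the others.

Put $\ell=\lfloor(n/(96\log n))^{1/2}\rfloor$. Let $\Sigma$ be the set of sums of at most $\ell$ vectors $\pm v_j$, with repetitions allowed. Because $|\sin|$ is subadditive, every $a\in\Sigma$ satisfies $\E_t[\sin^2(t\cdot a)\mid\Omega]\le1/4$, that is, $\E_t[\cos(2t\cdot a)\mid\Omega]\ge1/2$. Suppose $a_1,\dots,a_M\in\Sigma$ have mutual distances at least $\Delta=2\sqrt{\log n}$. By Cauchy--Schwarz,
\[
\tfrac12M\,\Pb(\Omega)\le\E_t\Big[1_\Omega\Big|\sum_be^{2it\cdot a_b}\Big|\Big]\le\Pb(\Omega)^{1/2}\,(M+M^2n^{-8})^{1/2}.
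\]
It follows that
\begin{equation}\label{packing}
M\le16/q .
\end{equation}
In particular, $\Sigma$ is covered by $16/q$ balls of radius $\Delta$.

(vi) \emph{Bounded dimension.} Let $\eta=(\log n)^{-A}/100$. Suppose there were nine of the $v_j$, each at distance more than $\eta$ from the span of the preceding ones. Consider their combinations whose coefficients are multiples of $\lceil\Delta/\eta\rceil$ in $[0,\ell/9]$. These lie in $\Sigma$ and are $\Delta$-separated, as one sees from the last coefficient in which two of them differ. There are $\gtrsim\ell^9\gtrsim n^{9/2}$ of them, contradicting (\ref{packing}). So all the $v_j$ lie within $\eta$ of a subspace $\R^d$ with $d\le8$.

Project $v_j$ orthogonally onto $\R^d$ and round it to a point $\bar v_j\in\delta\Z^d$, where $\delta=1/\ell$. This changes each $f_i\cdot v_j$ by at most $0.02$. Let $X$ consist of $0$, the points $\pm\bar v_j$, and $\pm\delta e_1,\dots,\pm\delta e_d$. Every point of the $\ell$-fold sumset $\ell X$ is within distance $O(1)$ of the projection of $\Sigma$. Hence $|\ell X|\lesssim\ell^d/q$.

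(vii) \emph{Lifting to a lattice.} We use the long-range inverse theorem \cite[Theorem 3.2]{NV}. It states that if $X$ is a finite subset of a torsion-free abelian group, $0\in X$, and $|\ell X|\le\ell^\gamma|X|$ for an integer $\ell\ge2$, then $X$ lies in a proper symmetric generalized arithmetic progression $Q$ of rank $r_0=O(\gamma)$ and size $O_\gamma(\ell^{-r_0}|\ell X|)$. In other words, $Q$ is the injective image of a symmetric box in $\Z^{r_0}$ under a homomorphism. Here we may take $\gamma=17$.

Lift $X$ to the box, and let $\Gamma$ be the group generated by the lifts. It maps onto $\delta\Z^d$, so it splits as $\Gamma=\Z^s\times\delta\Z^d\subset\R^s\times\R^d$, with $s+d\le r_0$. In these coordinates $\delta e_a$ lifts to $(0,\delta e_a)$, and $\bar v_j$ lifts to a point $x_j=(y_j,\bar v_j)$. The $y_j$ generate $\Z^s$.

We need two classical facts \cite{GL}. Let $K\subset\R^r$ be a symmetric convex body containing $H$ points of a lattice of covolume one. Then $\vol K\le2^rH$ (van der Corput). If those points span $\R^r$, then $H\le(r+1)!\vol K$ (Blichfeldt).

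The convex hull of the lifts contains at most $|Q|$ points of $\Gamma$, whose covolume is $\delta^d$. By van der Corput's bound and John's theorem, the hull lies in a centered ellipsoid $\mathcal E$ with
\[
\vol\mathcal E=O(\delta^d|Q|)\lesssim\ell^{-s-d}/q .
\]

(viii) \emph{Discarding the fine scale.} The section of $\mathcal E$ by $\{0\}\times\R^d$ contains the points $\pm\delta e_a$, so its semi-axes are at least $\delta/3$. Split $\R^d=E_0\oplus E_1$ orthogonally, where $E_0$ is spanned by the semi-axes shorter than $\eta$. Let $\Pi$ be the projection along $E_0$ onto $\R^s\times E_1$, a space of dimension $r=s+\dim E_1$. Up to a constant, $\vol\mathcal E$ is the product of $\vol(\Pi\mathcal E)$ and $\vol(\mathcal E\cap E_0)$. Therefore
\[
\vol(\Pi\mathcal E)\lesssim\ell^{-r}/q .
\]

Let $\Lambda$ be the right inverse of $\Pi$ whose range is orthogonal to $E_0$ in the inner product defined by $\mathcal E$. It is the identity on $E_1$. For $x\in\mathcal E$, the vector $x-\Lambda\Pi x$ lies in $\mathcal E\cap E_0$, so its length is at most $\eta$. Define $F_i(z)$ as the scalar product of $f_i$ with the $\R^d$ component of $\Lambda z$. Then $|F_i(\Pi x_j)-f_i\cdot\bar v_j|\le0.01$.

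Finally, round $\Pi x_j$ to a point $z_j$ of the lattice $\Z^s\times\eta\Z^{\dim E_1}$, using orthonormal coordinates in $E_1$. This moves it by less than $2\eta$ within $E_1$, and changes $F_i$ by at most $0.02$. Altogether,
\begin{equation}\label{latticeconvex}
F_i(z_i)\ge0.85,\qquad F_i(z_j)\le0.15\quad(j\ne i).
\end{equation}
Since $\Pi\mathcal E$ contains the ball of radius $\eta$ in $E_1$, the body $K=3\Pi\mathcal E$ contains all the $z_j$, and its lattice points span $\R^s\times E_1$. By Blichfeldt's bound their number $H$ satisfies
\begin{equation}\label{Hupper}
H\lesssim\ell^{-r}/q .
\end{equation}

(ix) \emph{Convex position needs volume.} We claim that (\ref{latticeconvex}) forces
\begin{equation}\label{Hlower}
r\ge3\qquad\text{and}\qquad H\gtrsim n^{r/(r-2)} .
\end{equation}
This is a projective form of Andrews' theorem. We prove it by polytope approximation \cite{dudley,BI}, a route related to that of \cite{RSW}.

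Let $\|\cdot\|$ be the norm with unit ball $K$. Each $z_j$ is a nonzero lattice point, so $1/H\le\|z_j\|\le1$. This shell is covered by $O(\log2H)=O(\log n)$ balls of the form $\|z-z_0\|\le\|z_0\|/10$. One of them contains $n'\gtrsim n$ of the $z_j$, and we keep only these. By the Hahn--Banach theorem, some linear form $\chi$ takes values in $[0.9,1.1]$ on that ball. The form $F_i-\chi/2$ is positive at $z_i$ and negative at all the other $z_j$. Hence the points $z_j/\chi(z_j)$ are distinct vertices of their convex hull $\mathcal P$, which lies in the hyperplane $\chi=1$. Its dimension $D$ satisfies $2\le D\le r-1$.

Measure subsets of $\mathcal P$ by the volume of the cone they form with the origin, normalized so that the lattice in the span of the $z_j$ has covolume one. The cone over $\mathcal P$ lies in $\frac{10}{9}K$, so $\mathcal P$ has measure $O(H)$ by van der Corput's bound. Every nondegenerate simplex spanned by vertices of $\mathcal P$ has measure at least a positive constant, because the $z_j$ are lattice points and $\chi(z_j)\le1.1$.

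Choose affine coordinates in which $\mathcal P$ contains the unit ball and lies in the ball of radius $D$. For each unit vector $u$, pick a vertex $p(u)$ maximizing $u\cdot x$. The points $p(u)+u$ lie on the boundary of a convex body of bounded diameter. So a maximal $\epsilon$-separated subset of them has $O(\epsilon^{1-D})$ elements. Take $\epsilon$ to be a large constant times $n'^{-1/(D-1)}$, so that this number is at most $n'/2$. Let $\mathcal P_0$ be the hull of the corresponding vertices.

Given $u$, there is a chosen $u'$ with $|p+u-p'-u'|\le\epsilon$, where $p=p(u)$ and $p'=p(u')$. Since $(p-p')\cdot(u-u')\ge0$, both $|p-p'|$ and $|u-u'|$ are at most $\epsilon$. Thus
\[
u\cdot(p-p')\le(u-u')\cdot(p-p')\le\epsilon^2 .
\]
It follows that $(1-\epsilon^2)\mathcal P\subset\mathcal P_0$, and $\mathcal P\setminus\mathcal P_0$ has measure $O(\epsilon^2H)$.

Now put back the missing vertices one at a time. There are at least $n'/2$ of them. Each adds a pyramid over a facet visible from it, and so adds at least one nondegenerate simplex spanned by vertices. Hence $n'=O(\epsilon^2H)$, which gives $H\gtrsim n^{(D+1)/(D-1)}\ge n^{r/(r-2)}$. This proves (\ref{Hlower}).

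Combining (\ref{Hupper}) and (\ref{Hlower}) with $\ell\gtrsim n^{1/2}$, we obtain $1/q\gtrsim n^{r/2+r/(r-2)}$. Since
\begin{equation}
\frac r2+\frac r{r-2}=4+\frac{(r-4)^2}{2(r-2)}\ge4,
\end{equation}
the proofs of (\ref{LO}) and (\ref{upper}) are complete. The minimum is reached only at $r=4$, which is the number of constraints in the planar network.

The states we counted in that network are fragile, with a field $1/2$ against a total coupling of order $N^2$. To measure this, take a ferromagnet with all $w_i>0$ and a number $0<\kappa\le1$. Call $\sigma$ \emph{$\kappa$-stable} if $\sigma_ih_i\ge\kappa w_i$ for all $i$.

The spectrum of $T$ limits this margin. In a nonuniform $\kappa$-stable state, each spin sends at most a fraction $(1-\kappa)/2$ of its weight to spins of the opposite sign. Let $a$ and $b$ be the total weights of the two signs, and let $e\le\frac12(1-\kappa)\min(a,b)$ be the weight of the cut. The Rayleigh quotient of $\sigma$ gives $1-\lambda_1\le e(1/a+1/b)\le1-\kappa$, that is, $\lambda_1\ge\kappa$. So a second eigenvalue bounded away from zero is needed for robust mixed states, though not for numerous ones.

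Let $s(\kappa)$ be the upper limit, as $N\to\infty$, of $N^{-1}\log_2$ of the largest number of $\kappa$-stable states in a ferromagnet on $N$ spins. \emph{As $\kappa\to0$,}
\begin{equation}\label{margin}
\frac\kappa4\le1-s(\kappa)\le O\big(\kappa\log^3(1/\kappa)\big).
\end{equation}

For the first inequality, mark each site independently with probability $\kappa/2$. By Markov's inequality, a marked site $i$ has total coupling less than $\kappa w_i$ to marked sites with probability at least $1/2$. In that case the unmarked spins determine $\sigma_i$ in every $\kappa$-stable state. Some marking produces at least $\kappa N/4$ such sites, so there are at most $2^{N(1-\kappa/4)}$ states.

For the second, place $n=2^D$ spins on $\{\pm1\}^D$, with $D\ge2$, and let $J_{xy}$ be the Hamming distance minus $1/2$ for $x\ne y$. If $\sum_x\sigma_x=0$ and $\sum_x\sigma_xx=0$, then $h_x=\sigma_x/2$ as before. Since $w_x\le nD/2$, such a state is $1/(nD)$-stable. To find solutions, take two balanced sign functions $\alpha,\alpha'$ on $\{\pm1\}^{D-1}$ with $\sum_y\alpha(y)y=\sum_y\alpha'(y)y$. Set $\sigma_{(y,1)}=\alpha(y)$ and $\sigma_{(y,-1)}=-\alpha'(y)$. There are at least $2^{n/2}/n$ balanced functions, and the vector sum takes at most $n^{D-1}$ values. By Cauchy--Schwarz there are at least $2^n/n^{D+1}$ solutions.

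Disjoint copies of this module give $1-s(\kappa)\le D(D+1)2^{-D}$ whenever $\kappa\le1/(D2^D)$. Choosing the largest such $D$ proves (\ref{margin}). Already $D=7$ gives $s(1/896)\ge9/16$, above the hierarchical ceiling of one half.

To sum up, a hierarchy lets a ferromagnet hold exponentially many states, but at most half a bit per spin. The extremal mechanism is different: a few linear constraints cancel the field of all the other spins up to a small term that agrees with the spin itself. Excitation alone then stores $N-4\log_2N+O(\log\log N)$ bits, against $N-\frac12\log_2N+O(1)$ when inhibition is allowed. We have not removed the logarithmic gaps between (\ref{lower}) and (\ref{upper}) or within (\ref{margin}). All our statements concern noiseless stability, and they make no claim about lifetimes at positive temperature.

\end{document}
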